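# Global ISS of the Nonlinear Wave PDE under the Passive Damper: Shocks and Neglected Damping Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the passive damper is a global robust stabilizer for two classes of quasilinear wave equations. The first is the string with a hardening stress law whose second derivative obeys polynomial bounds. Entropy solutions exist for all bounded initial data and disturbances, and each of them satisfies an Input-to-State Stability (ISS) estimate in the sup norm of strain and velocity, with an exponential rate. Neither smallness nor bounded variation is assumed. The second class is an $n$-dimensional body with star-shaped geometry and a uniformly convex stored energy $W$ such that $DW(F):F\ge qW(F)$ for some $q>2n/(n+2)$. We prove global exponential ISS in terms of the energy, with linear gains that stay bounded as viscous, linear thermal and Kelvin-Voigt damping vanish. The condition on $q$ is automatic for $n=1$, and is sharp for vector-valued displacements when $n\ge3$.

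## 1. Introduction

The passive damper applies to the free end of a string a force that opposes its velocity. Karafyllis and Krstic [14] asked whether this feedback survives the physics that the wave equation leaves out. They proved ISS, in the sense of Sontag [21], for linear strings with viscous, thermal and Kelvin-Voigt damping. They also observed that their gain becomes unbounded as the Kelvin-Voigt coefficient tends to zero.

All models in [14] retain one idealization, namely the linear stress law. Removing it changes the role of the neglected mechanisms. Without internal friction a nonlinear string forms shocks, and with weak internal friction it forms steep layers. A robustness theory for large motions therefore cannot rely on bounds for derivatives of the strain.

The known stabilization results for this equation require smallness. Greenberg and Li [13] treated small classical solutions. See [1] for the general theory, [2] for local ISS in sup norms, [26] for data with large gradients in some wave families, and [24,25] for several dimensions. For $2\times2$ systems with shocks, Coron, Ervedoza, Ghoshal, Glass and Perrollaz [5] require small total variation. The global results of Bastin, Coron and Hayat [3] concern scalar laws coupled through the boundary. Even without boundaries, the sup-norm decay theorem of Glimm and Lax [10] needs small oscillation, and the large-data theorem of Chen and Frid [4] gives decay in integral norms. Decay uniform in a vanishing viscosity is studied for linear systems in [9].

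Our main result is global ISS in the sup norm for all bounded entropy solutions of the hardening string. We know of no earlier result of this kind for a system of conservation laws whose wave families interact inside the domain. The proof builds a one-parameter family of ISS Lyapunov functionals from the exponential entropies of Lax [16], whose convexity for hardening laws was used by Dafermos [6]. These functionals control exponential moments of the state. To reach the sup norm, we show that a determinant formed from two of the entropies has a sign. Varadhan's interaction identity (see [12]) then drives an iteration of Moser's type [17]. Related iterations were used for scalar laws by Silvestre [20], and for gas dynamics with $\gamma=3$ by Golding [11].

Our second result restores all damping mechanisms of [14], in any dimension, with uniform constants. Its proof replaces the classical multiplier $x\cdot\nabla u$ (see [15]) by a one-sided difference whose step is proportional to the viscosity. Combining differences with convexity is familiar from elliptic regularity theory [19].

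Section 2 describes the models, Section 3 states and discusses the results, Section 4 proves them, and Section 5 lists open questions.

**Notation.**
* $\Re_+=[0,+\infty)$, and $u[t]$ is the profile of $u$ at time $t$.
* $\|\cdot\|_p$ is the $L^p$ norm, and $\|\cdot\|_\Gamma$ is the norm of $L^2(\Gamma)$.
* $F:F'$ and $|F|$ are the Frobenius product and norm of matrices.
* $\langle\nu,g\rangle$ is the integral of $g$ with respect to the measure $\nu$.

## 2. Two Nonlinear Models

Let $w=u_x$ and $v=u_t$ be the strain and velocity of a string. **Model (I)** is

$$w_t=v_x,\qquad v_t=P(w)_x-\mu v+f,\qquad t>0,\ x\in(0,1),\tag{2.1}$$

$$v(t,0)=0,\qquad P(w(t,1))=-av(t,1)+d(t),\tag{2.2}$$

where $a>0$ is the damper gain, $\mu\ge0$ is the air friction coefficient, and $f,d$ are disturbances. We assume that the string hardens:

**(H1)** $P\in C^\infty(\Re)$, $P(0)=0$, $P'(0)>0$, and for some $L\ge1$ and all $w\ne0$,

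$$L^{-1}\min(|w|,|w|^{-1})^L\le \operatorname{sgn}(w)P''(w)\le L(1+|w|)^L.$$

Examples are $P(w)=w+w^3$ and the transverse force in a pre-tensioned Hookean string, $P(w)=k_1w-k_2w/\sqrt{1+w^2}$ with $k_1>k_2>0$. We write $U=(w,v)$ and

$$c=\sqrt{P'},\qquad c_0=c(0),\qquad \Lambda(w)=\int_0^wc,\qquad \rho(U)=|v|+|\Lambda(w)|.$$

Since $c\ge c_0$, we have $c_0|w|\le|\Lambda(w)|\le|P(w)|/c_0$. The amplitude and the energy of the string are

$$X(t)=\|\rho(U[t])\|_\infty,\qquad E(t)=\int_0^1\Big(\frac{v^2}2+\int_0^wP\Big)dx.$$

An entropy $\eta$ with flux $\psi$ is a pair of $C^2$ functions of $U$ with $\psi_v=-\eta_w$ and $\psi_w=-P'\eta_v$. A bounded solution is not assumed to have strong traces, so we describe boundary values by measures, in the spirit of [22].

**Definition.** A function $U$ that is bounded on $(0,T)\times(0,1)$ for every $T$ is an *entropy solution* of Model (I) with initial value $U[0]=U_0$ if the following holds. There are measurable families of probability measures $\nu^0_t$ on $\{v=0\}$ and $\nu^1_t$ on $\{P(w)+av=d(t)\}$, with supports bounded locally uniformly in $t$, such that

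$$\begin{aligned}&\iint\big(\eta\varphi_t+\psi\varphi_x+\eta_v(f-\mu v)\varphi\big)dx\,dt+\int_0^1\eta(U_0)\varphi(0,x)dx\\&\qquad+\int_0^\infty\big(\langle\nu^0_t,\psi\rangle\varphi(t,0)-\langle\nu^1_t,\psi\rangle\varphi(t,1)\big)dt\ge0\end{aligned}\tag{2.3}$$

for every convex entropy and every non-negative, compactly supported $\varphi\in C^1(\Re_+\times[0,1])$.

The choices $\eta=\pm w,\pm v$ give (2.1), and give (2.2) for the weak traces of $v$ and $P(w)$. Entropy solutions of bounded variation whose traces obey (2.2) satisfy the definition with Dirac measures.

**Model (II)** describes a body $\Omega=O\setminus\Sigma\subset\Re^n$ that is clamped on $\Sigma$ and damped on $\Gamma=\partial O$. Its displacement $u\in\Re^m$ and scaled temperature deviation $\theta$ satisfy

$$u_{tt}=\operatorname{div}\big(DW(\nabla u)+\sigma\nabla u_t\big)-\mu u_t-B\nabla\theta+f,\qquad \theta_t=k\Delta\theta-\operatorname{div}(B^Tu_t),\tag{2.4}$$

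$$u=0\ \text{on }\Sigma,\qquad\big(DW(\nabla u)+\sigma\nabla u_t\big)\mathbf n=-au_t+d\ \text{on }\Gamma\setminus\Sigma,\qquad\theta=0\ \text{on }\partial\Omega.\tag{2.5}$$

Here $\sigma,k>0$, $B$ is a constant $m\times n$ matrix, and $\mathbf n$ is the outer normal. We use two assumptions.

**(H2)** $O$ is a bounded domain, star-shaped with respect to a ball centered at $0$. The set $\Sigma$ is either empty, or closed and star-shaped with respect to $0$ with $\Sigma\cap O$ of positive measure.

**(H3)** $W\in C^1(\Re^{m\times n})$, $W(0)=0$, $DW(0)=0$, and there are $\kappa,q>0$ such that $W(F)-\frac\kappa2|F|^2$ is convex and $DW(F):F\ge qW(F)$ for all $F$.

The pinned string corresponds to $O=(-1,1)$, $\Sigma=[-1,0]$.

Let $\mathcal V$ be the space of functions in $H^1(O;\Re^m)$ that vanish a.e. on $\Sigma$. A *solution* of Model (II) is a pair with

$$u\in H^1_{loc}(\Re_+;\mathcal V),\quad \theta\in L^2_{loc}(\Re_+;H^1_0(\Omega)),\quad u_t,\theta\in C^0(\Re_+;L^2),\quad DW(\nabla u)\in L^2_{loc}(\Re_+;L^2)$$

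that satisfies the heat equation in distributions and, for every $\varphi\in\mathcal V$,

$$\frac d{dt}\int_\Omega u_t\cdot\varphi+\int_\Omega\big(DW(\nabla u)+\sigma\nabla u_t\big):\nabla\varphi=\int_\Omega(f-\mu u_t-B\nabla\theta)\cdot\varphi+\int_\Gamma(d-au_t)\cdot\varphi.\tag{2.6}$$

Its energy, assumed finite at $t=0$, is $\mathcal E=\int_\Omega\big(\frac12|u_t|^2+W(\nabla u)+\frac12\theta^2\big)$.

**Table 1:** The two closed-loop models

| Model | Dimension | Viscous damping | Thermal damping | Kelvin-Voigt damping | Inputs $f,d$ |
|---|---|---|---|---|---|
| (I) | 1 | ✓ | - | - | ✓ |
| (II) | any | ✓ | ✓ | ✓ | ✓ |

We address two questions:

1) Does the damper control the largest strain and velocity in Model (I), for motions and disturbances of any size?

2) Does Model (II) satisfy a global ISS estimate that does not deteriorate as the neglected mechanisms vanish?

## 3. Main Results

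**Theorem 1 (String with Shocks):** *Assume (H1) and let $a>0$, $\bar\mu\ge0$. There exist $K,\omega>0$ and $\alpha\in(0,1/2]$ with the following property. For every $\mu\in[0,\bar\mu]$, every entropy solution of Model (I) with bounded $U_0,f,d$ satisfies, for almost all $t>0$,*

$$X(t)\le K\sqrt{X(0)}\,\exp\big(KX(0)-\omega t\big)+K\big(I^\alpha+I^2\big),\tag{3.1}$$

$$\sqrt{E(t)}\le\sqrt3\,e^{-\omega t}\sqrt{E(0)}+KI,\tag{3.2}$$

*where $I=\|f\|_\infty+\|d\|_\infty$.*

**Theorem 2 (Existence):** *Assume (H1) and let $a>0$, $\mu\ge0$. Model (I) has an entropy solution on $\Re_+$ for all bounded measurable $U_0,f,d$.*

**Theorem 3 (Body with Viscous, Thermal, and Kelvin-Voigt Damping):** *Assume (H2), and (H3) with $q>2n/(n+2)$. Let $a>0$, $L\ge1$. There exist $\omega,\gamma>0$, depending only on $O,\Sigma,\kappa,q,a,L$, such that whenever*

$$0<\sigma\le L,\qquad0\le\mu\le L,\qquad|B|\le L,\qquad k\ge1/L,$$

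*every solution of Model (II) with $f\in L^\infty_{loc}(\Re_+;L^2(\Omega))$, $d\in L^\infty_{loc}(\Re_+;L^2(\Gamma))$ satisfies, for all $t>0$,*

$$\sqrt{\mathcal E(t)}\le\sqrt3\,e^{-\omega t}\sqrt{\mathcal E(0)}+\gamma\operatorname*{ess\,sup}_{0<t'<t}\big(\|f[t']\|_2+\|d[t']\|_\Gamma\big).\tag{3.3}$$

*If $DW$ is also globally Lipschitz, there is exactly one solution for each initial state in $\mathcal V\times L^2(\Omega)\times L^2(\Omega)$.*

**Theorem 4 (Sharpness of the Exponent):** *Assume (H2) with $n\ge3$ and $\Sigma=\emptyset$. Let $m=2$, $\mu=0$, $B=0$ and $a,k>0$. There is a $W$ satisfying (H3) with $q=2n/(n+2)$ for which (3.3) does not hold with constants independent of $\sigma\in(0,1]$.*

**Remarks: (i)** Estimate (3.1) is a global ISS estimate for the sup norm of $(u_x,u_t)$. Without disturbances, the largest strain and velocity tend to zero at an exponential rate that is independent of the initial state.

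**(ii)** Uniqueness of entropy solutions is not claimed. Theorem 1 applies to all of them.

**(iii)** Convexity gives $DW(F):F\ge W(F)+\frac\kappa2|F|^2$. Hence the restriction on $q$ is automatic for $n=1$, and also for $n=2$ when $DW$ is Lipschitz. In any dimension it holds with $q=2$ if $W(rF)/r^2$ is non-decreasing in $r>0$.

**(iv)** In (2.5) the damper balances the total traction, whereas the Kelvin-Voigt model of [14] prescribes only its elastic part. Estimate (3.3) admits boundary disturbances and involves no second derivatives of $u$.

## 4. Proofs of Main Results

Until the end of the proof of Theorem 1, $K,N\ge1$ denote constants that depend only on $P,a,\bar\mu$ and may change from line to line. For $\lambda>0$ and $M\ge0$ we set

$$Q=2+M+\lambda+\lambda^{-1}.$$

By (H1), $c\le Q^N$ on $\{\rho\le M\}$.

Let $C=C_\lambda(w)$ and $S=S_\lambda(w)$ solve $Y''=\lambda^2P'Y$ with

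$$C(0)=1,\quad C'(0)=0,\quad S(0)=0,\quad S'(0)=\lambda c_0.$$

Put $p=p_\lambda=C'/\lambda$ and $s=s_\lambda=S'/\lambda$. The Wronskian identity reads $Cs-Sp=c_0$.

**Lemma 1:** *Let $T=\tanh(\lambda c_0|w|)$.*

*(a) For $|\delta|\le1$, the function $e^{\pm\lambda v}(C+\delta S)$ is a positive convex entropy with flux $\mp e^{\pm\lambda v}(p+\delta s)$.*

*(b) We have $C\ge\cosh(\lambda c_0w)$, $wp\ge0$ and*

$$|S|\le TC\le\sqrt{C^2-1},\qquad\lambda|P|\le|p|\le\min(\lambda|P|,c)\,C,\qquad c_0C\le s\le c_0+T|p|.$$

*(c) We have $\frac{c_0}{2c}e^{\lambda|\Lambda|}\le C\le e^{\lambda|\Lambda|}$.*

*(d) If $|\Lambda(w)|\le M$, then $D:=C_\lambda s_{2\lambda}-S_{2\lambda}p_\lambda\ge Q^{-N}C_{3\lambda}$.*

**Proof:** Replacing $P(w)$ by $-P(-w)$ reduces everything to $w\ge0$. There $C,S,p,s$ are non-negative and non-decreasing. Since $P'\ge c_0^2$, comparison gives $C\ge\cosh(\lambda c_0w)$, so $T^2\le1-C^{-2}$. Integrating $(S/C)'=\lambda c_0/C^2$ gives $S\le TC$.

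Thus $Y=C+\delta S$ is positive. The flux formula is immediate. The entropy $e^{\pm\lambda v}Y$ is convex if $\lambda^2P'Y^2-(Y')^2\ge0$. This expression equals $\lambda^2c_0^2(1-\delta^2)$ at $0$ and has derivative $\lambda^2P''Y^2\ge0$. This proves (a), and the case $\delta=0$ gives $p\le cC$.

The other bounds for $p$, and the upper bound for $s$, follow from $p=\lambda\int_0^wP'C$ and $s=c_0+\lambda\int_0^wP'S$. As $P'$ is increasing,

$$s(w)=c_0+\lambda^2\int_0^wP'(r)\Big(\int_0^rs\Big)dr,\qquad C(w)\le1+\lambda^2\int_0^wP'(r)\Big(\int_0^rC\Big)dr.$$

Gronwall's lemma gives $s\ge c_0C$, which completes (b).

The upper bound in (c) follows from $C'\le\lambda cC$. Also $(cC+p)'\ge\lambda c(cC+p)$, so $2cC\ge cC+p\ge c_0e^{\lambda\Lambda}$.

For (d), let $z_\lambda=p_\lambda/C_\lambda$ and $\zeta=z_{2\lambda}-z_\lambda$. The Wronskian identity gives

$$\frac D{C_\lambda C_{2\lambda}}=\frac{c_0}{C_{2\lambda}^2}+\frac{S_{2\lambda}}{C_{2\lambda}}\,\zeta.\tag{4.1}$$

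Let $\bar c$ be the maximum of $c$ on $\{|\Lambda|\le M\}$, so that $0\le z_\lambda,z_{2\lambda}\le\bar c$ on $[0,w]$. Put $\chi=P'-z_\lambda^2\ge0$. From $z_\lambda'=\lambda(P'-z_\lambda^2)$ we obtain

$$\chi'=P''-2\lambda z_\lambda\chi,\qquad\zeta'=\lambda\chi-2\lambda(z_\lambda+z_{2\lambda})\zeta,\qquad\zeta(0)=0.$$

Variation of constants, used twice, yields

$$\zeta(w)\ge\lambda\int_0^w(w-r)e^{-4\lambda\bar c(w-r)}P''(r)\,dr\ge0.\tag{4.2}$$

Set $w_*=1/(\lambda\bar c)$. If $w\le w_*$, then $C_{2\lambda}\le e^2$, and (4.1) is at least $c_0e^{-4}$. If $w>w_*$, then

$$\frac{S_{2\lambda}}{C_{2\lambda}}\ge2\lambda c_0\int_0^{w_*}C_{2\lambda}^{-2}\ge\frac{2c_0}{e^4\bar c},\qquad\zeta(w)\ge\frac{\lambda w_*^2}{8e^2}\min_{[w_*/2,\,M/c_0]}P''\ge Q^{-N}.$$

Here we restricted (4.2) to $[w-w_*/2,w]$ and used (H1). In both cases $D\ge Q^{-N}C_\lambda C_{2\lambda}$, and (d) follows from (c). ◁

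The next lemma is the interaction estimate mentioned in the Introduction.

**Lemma 2:** *For $i=1,2$, let $A_i,B_i\in L^\infty(\Re^2)$ have compact support, and let $\partial_tA_i+\partial_xB_i$ be a measure $m_i$ with finite total variation $|m_i|$. Then*

$$\Big|\iint(A_1B_2-A_2B_1)\Big|\le|m_1|\operatorname*{ess\,sup}_t\|A_2[t]\|_1+|m_2|\operatorname*{ess\,sup}_t\|A_1[t]\|_1.$$

**Proof:** Mollification does not increase the right side, so we may assume smoothness. The time derivative of $\iint_{x<x'}A_1(t,x)A_2(t,x')\,dx\,dx'$ is

$$\int(A_1B_2-A_2B_1)dx+\iint_{x<x'}\big(m_1(t,x)A_2(t,x')+A_1(t,x)m_2(t,x')\big)dx\,dx'.$$

Its integral over $t\in\Re$ is zero. ◁

**Proof of Theorem 1:** Every time considered below is either $0$ or a Lebesgue point of $t\mapsto U[t]\in L^1(0,1)$. Differential inequalities obtained from (2.3) can be integrated between any two such times. We use only countably many translates of a given time, so only a null set is excluded.

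*Step 1: A family of functionals.* Define

$$h=\cosh(\lambda v)C-1,\quad j=\sinh(\lambda v)S,\quad h^*=\sinh(\lambda v)p,\quad j^*=\cosh(\lambda v)s-c_0.$$

By Lemma 1(a), $h\pm j$ are convex entropies with fluxes $-(h^*\pm j^*)$. They vanish at the origin together with their gradients, so they are non-negative. With Lemma 1(b),(c), this gives

$$|j|\le h,\qquad j^*\ge c_0h,\qquad|h_v|,|j_v|\le\lambda\sqrt{h^2+2h},\qquad\frac{c_0}{4c}e^{\lambda\rho}\le1+h\le e^{\lambda\rho}.\tag{4.3}$$

Let $\delta:[0,1]\to[-1,1]$ be affine. Apply (2.3) to $h\pm j$ with the weights $(1\pm\delta)/2$ and add. Since $h^*=0$ when $v=0$,

$$\begin{aligned}\frac d{dt}\int_0^1(h+\delta j)\le{}&-\delta'\int_0^1j^*+\langle\nu^1_t,h^*+\delta(1)j^*\rangle-\delta(0)\langle\nu^0_t,j^*\rangle\\&+\int_0^1(f-\mu v)(h_v+\delta j_v).\end{aligned}\tag{4.4}$$

Put $K_0=\max(1/a,1/c_0)$. At a point of the support of $\nu^1_t$ where $h^*>0$, we have $vP(w)>0$. Then $a|v|+|P(w)|\le I$, and hence $\rho\le K_0I$. Lemma 1(b),(c) therefore gives

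$$h^*\le\lambda Ie^{K_0\lambda I}\quad\text{on the support of }\nu^1_t.\tag{4.5}$$

Define

$$H_\lambda(t)=\int_0^1h\,dx,\qquad G_\lambda=1+H_\lambda+e^{K_0\lambda I},\qquad g_\lambda=\lambda^{-1}\ln G_\lambda.$$

Taking $\delta=0$ in (4.4) and using $vh_v\ge0$, we get $\dot G_\lambda\le\lambda IG_\lambda$. By (4.3), $g_\lambda\to\max(X,K_0I)$ as $\lambda\to\infty$. Thus, for $t'<t''$,

$$g_\lambda(t'')\le g_\lambda(t')+I(t''-t'),\qquad X(t'')\le\max(X(t'),K_0I)+I(t''-t').\tag{4.6}$$

*Step 2: Decay of exponential moments.* Take $\delta(x)=\delta_0x$ with $0<\delta_0\le1/2$, and assume $\lambda I\le1$. Consider a point of the support of $\nu^1_t$.

If $a|v|<2I$, then $|P(w)|\le3I$ and $\rho\le KI$. Lemma 1(b),(c) gives $|h^*|+j^*\le K\lambda^2I^2$.

If $a|v|\ge2I$, then $h^*\le0$ and $a|v|/2\le|P(w)|\le3a|v|/2$. Hence $\lambda|v|\le2|p|/a$ and $\tanh(\lambda c_0|w|)\le K\tanh(\lambda|v|)$. Using $\cosh z-1\le z\sinh z$, we obtain

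$$j^*\le c_0(\cosh(\lambda v)-1)+\cosh(\lambda v)\tanh(\lambda c_0|w|)|p|\le K|h^*|.$$

For small $\delta_0$, independent of $\lambda$, the boundary terms in (4.4) are therefore at most $K\lambda^2I^2$.

The friction term satisfies

$$-\mu v(h_v+\delta j_v)\le\mu\lambda|v|\cosh(\lambda v)\big(\delta_0|S|-C\tanh(\lambda|v|)\big).$$

The right side can be positive only if $\tanh(\lambda|v|)<\delta_0|S|/C\le1/2$. In that case $\lambda|v|\cosh(\lambda v)\le\frac43\tanh(\lambda|v|)$. The term is thus at most $\frac43\mu\delta_0^2S^2/C\le3\bar\mu\delta_0^2h$.

The functional $V_\lambda=\int_0^1(h+\delta_0xj)dx$ lies between $H_\lambda/2$ and $3H_\lambda/2$. By (4.3), (4.4),

$$\dot V_\lambda\le-(c_0\delta_0-3\bar\mu\delta_0^2-2\lambda I)H_\lambda+2\lambda I\sqrt{2H_\lambda}+K\lambda^2I^2.$$

Fix $\delta_0$ so that also $6\bar\mu\delta_0\le c_0$. Young's inequality gives $\omega_0>0$ and $\varepsilon_0\in(0,1]$, depending only on $P,a,\bar\mu$, such that

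$$H_\lambda(t)\le3e^{-2\omega_0t}H_\lambda(0)+K\lambda^2I^2\qquad\text{whenever }\lambda I\le\varepsilon_0.\tag{4.7}$$

As $\lambda\to0$ we have $H_\lambda/\lambda^2\to E$. This proves (3.2) for any $\omega\le\omega_0$.

*Step 3: From moments to the sup norm.* We claim that for every $\lambda>0$ and almost every $t$,

$$X(t+1)\le\frac{\ln(2+H_\lambda(t))+N\ln Q}\lambda+KI,\tag{4.8}$$

where $Q$ is formed with $M=\max(X(t),K_0I)+I$.

By (4.6), $X\le M$ on $[t,t+1]$. Let $t\le t'<t''\le t+1$ and $\tau=t''-t'$. The supremum $\bar G_\lambda$ of $G_\lambda$ on $[t',t'']$ satisfies

$$\bar G_\lambda\le\min\big(2e^{\lambda M},\,e^{\lambda I\tau}G_\lambda(t')\big).\tag{4.9}$$

Integrate (4.4) with $\delta(x)=1-2x$. The interior integrands on the right are at most $Q^N(1+h)$. Using (4.5) and $j^*\ge c_0h$, we find

$$\int_{t'}^{t''}\langle\nu^0_r+\nu^1_r,1+h\rangle\,dr\le Q^N\bar G_\lambda.\tag{4.10}$$

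This holds for all $\lambda>0$. Letting $\lambda\to\infty$ and using (4.3), (4.9) shows that both boundary measures are supported in $\{\rho\le M\}$ for almost all $r\in(t',t'')$.

Let $(\eta,\psi)$ be a pair from Lemma 1(a). On $\{\rho\le M\}$ we have

$$\eta+|\psi|+|\eta_v(f-\mu v)|\le Q^N(1+h).$$

Extend $\eta(U),\psi(U)$ by zero outside $(t',t'')\times(0,1)$. By (2.3) and $\eta\ge0$, the distribution $\partial_t\eta+\partial_x\psi$ is bounded above by a non-negative measure. This measure is the sum of $\eta(U[t'])$ on the lower side of the rectangle, $\langle\nu^i_r,|\psi|\rangle$ on the lateral sides, and $|\eta_v(f-\mu v)|$ inside. By (4.10), its mass is at most $Q^N\bar G_\lambda$. A compactly supported divergence has integral zero. Hence $\partial_t\eta+\partial_x\psi$ is a measure of total variation at most $2Q^N\bar G_\lambda$.

Apply Lemma 2 to the zero extensions of

$$(A_1,B_1)=e^{\pm\lambda v}(C_\lambda,\mp p_\lambda),\qquad(A_2,B_2)=e^{\pm2\lambda v}(S_{2\lambda},\mp s_{2\lambda}).$$

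The second pair is the difference of two pairs from Lemma 1(a) with parameter $2\lambda$, so the preceding bound applies to it. The determinant $A_1B_2-A_2B_1$ equals $\mp e^{\pm3\lambda v}D$. Using Lemma 1(d) for both signs, and $e^{3K_0\lambda I}\le\bar G_\lambda\bar G_{2\lambda}$, we obtain

$$\int_{t'}^{t''}G_{3\lambda}(r)\,dr\le Q^N\bar G_\lambda\bar G_{2\lambda}.$$

By (4.6), the left side is at least $\tau e^{-3\lambda I\tau}G_{3\lambda}(t'')$. By (4.3) and the Cauchy-Schwarz inequality, $G_\lambda^2\le Q^NG_{2\lambda}$. Together with (4.9), these facts give

$$g_{3\lambda}(t'')\le g_{2\lambda}(t')+2I\tau+\frac{N\ln Q+\ln(1/\tau)}{3\lambda}.\tag{4.11}$$

Set $\lambda_i=(3/2)^i\lambda$ and $t_i=t+1-2^{-i}$ for $i\ge0$. Apply (4.11) on $[t_i,t_{i+1}]$ with $\lambda_i/2$ in place of $\lambda$. The corresponding value of $Q$ is at most $2(3/2)^iQ$. Since $\sum(i+1)(2/3)^i$ converges, summation and (4.6) give

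$$g_{\lambda_i}(t+1)\le g_\lambda(t)+3I+N\lambda^{-1}\ln Q.$$

Let $i\to\infty$. Since $G_\lambda\le(2+H_\lambda)e^{K_0\lambda I}$, claim (4.8) follows.

*Step 4: Large amplitudes.* Write $X_0=X(0)$ and $\lambda_*=\varepsilon_0/(1+I)$. By (4.7),

$$H_{\lambda_*}(t)\le3e^{X_0-2\omega_0t}+K\lambda_*^2I^2.\tag{4.12}$$

The right side is at most $K$ for $t\ge t_*:=X_0/(2\omega_0)$. For such $t$, (4.8) and $\ln z\le\sqrt z$ yield

$$X(t+1)\le K(1+I)\ln\big(X(t)+K(2+I)\big)\le\tfrac12X(t)+K(1+I)^2.$$

On $[t_*,t_*+1]$, (4.6) gives $X\le K(1+X_0)(1+I)$. Iterating, we conclude that

$$X(t)\le K(1+I)^2\qquad\text{for }t\ge T_*:=t_*+X_0+2.\tag{4.13}$$

*Step 5: Small amplitudes.* Suppose that $I\le1$ and $t\ge T_*$. By (4.13), $X(t)\le M_*$ for a constant $M_*\ge1$ depending only on $P,a,\bar\mu$. Since $h\ge\lambda^2(v^2+c_0^2w^2)/2$ and $\lambda_*\ge\varepsilon_0/2$, estimate (4.12) implies

$$\int_0^1\rho\,dx\le\varepsilon:=K\big(e^{-\omega_0(t-T_*)}+I\big).$$

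By (4.3), $H_\lambda(t)\le\lambda\varepsilon e^{\lambda X(t)}$. Hence, for $\lambda\ge2$, (4.8) becomes

$$X(t+1)\le\frac{\ln\big(2+\lambda\varepsilon e^{\lambda X(t)}\big)+N\ln\lambda}\lambda+KI.$$

Fix this $N$, and choose

$$\alpha=\frac1{16N},\qquad R=\max(X(t),\varepsilon^\alpha),\qquad\lambda=\frac{\ln(1/\varepsilon)}{2R}.$$

If $\varepsilon$ is below a threshold depending only on $M_*$ and $N$, then $2\le\lambda\le\varepsilon^{-2\alpha}$ and $\lambda\varepsilon e^{\lambda X(t)}\le\varepsilon^{1/2-2\alpha}\le1$. Lowering the threshold if necessary, we get

$$X(t+1)\le R\Big(\frac{2\ln3}{\ln(1/\varepsilon)}+\frac14\Big)+KI\le\frac R2+KI.$$

Above the threshold, $X(t+1)\le M_*\le K\varepsilon^\alpha$. In either case,

$$X(t+1)\le\tfrac12X(t)+K\big(e^{-\alpha\omega_0(t-T_*)}+I^\alpha\big).$$

Iteration gives, for some $\omega_1>0$,

$$X(t)\le Ke^{-\omega_1(t-T_*)}+K(I^\alpha+I^2),\qquad t\ge T_*.$$

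By (4.13), this also holds when $I>1$.

*Step 6: Conclusion.* From (4.6),

$$X(t)\le X_0+KI(1+t).\tag{4.14}$$

For $t\le T_*$ this is at most $K(1+X_0)^2+K(I+I^2)$. Since $T_*\le K(1+X_0)$, we obtain for almost all $t>0$

$$X(t)\le Ke^{KX_0-\omega_1t}+K(I^\alpha+I^2).\tag{4.15}$$

If $X_0\ge1$, this implies (3.1). If $X_0<1$, combine (4.14) and (4.15) using $\min(y,z)\le\sqrt{yz}$:

$$X(t)\le K\sqrt{X_0}\,e^{-\omega_1t/2}+K\sqrt I+K(I^\alpha+I^2).$$

As $\sqrt I\le I^\alpha+I^2$, both estimates of the theorem hold with $\omega=\min(\omega_0,\omega_1/2)$. ◁

**Proof of Theorem 2:** Approximate $U_0,f,d$ almost everywhere by uniformly bounded smooth functions, indexed by $\varepsilon>0$. With these data, consider

$$w_t=v_x+\varepsilon w_{xx},\qquad v_t=P(w)_x-\mu v+f+\varepsilon v_{xx},$$

$$v+\varepsilon w_x=y_i,\qquad P(w)+\varepsilon v_x=P(z_i)\qquad\text{at }x=i\in\{0,1\}.$$

The boundary states $U^i=(z_i,y_i)$ are modeled on the numerical flux of Osher and Solomon [18]. They are defined by

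$$y_0=0,\qquad\Lambda(z_0)=(v+\Lambda(w))|_{x=0},$$

$$P(z_1)+ay_1=d,\qquad y_1-\Lambda(z_1)=(v-\Lambda(w))|_{x=1}.$$

They depend smoothly on $d$ and on the traces of $U$, because $\Lambda$ and $P+a\Lambda$ are diffeomorphisms of $\Re$.

Write this problem in integral form with the Neumann heat kernel. The kernel's boundary values, and the $L^1$ norm of its spatial derivative, are $O(t^{-1/2})$ for small $t$. Contraction in the sup norm therefore gives a local solution, which continues as long as it stays bounded. By parabolic regularity it is classical for $t>0$. Every entropy satisfies

$$\eta_t+(\psi-\varepsilon\eta_x)_x=-\varepsilon D^2\eta[U_x,U_x]+\eta_v(f-\mu v).\tag{4.16}$$

For convex $\eta$, we claim that

$$\psi-\varepsilon\eta_x\ge\psi(U^1)\ \text{ at }x=1,\qquad\psi-\varepsilon\eta_x\le\psi(U^0)\ \text{ at }x=0.\tag{4.17}$$

At $x=1$, join $U$ to $U^1$ by the curve $\Phi(r)=(r,v+\Lambda(r)-\Lambda(w))$. Along it $\frac d{dr}\psi(\Phi)=-c\,\nabla\eta(\Phi)\cdot\Phi'$, and the boundary condition reads $\varepsilon U_x=\int_w^{z_1}c\,\Phi'\,dr$. Consequently,

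$$\psi-\varepsilon\eta_x-\psi(U^1)=\int_w^{z_1}\!\int_w^rc(r)\,D^2\eta(\Phi(\xi))[\Phi'(\xi),\Phi'(r)]\,d\xi\,dr.$$

Since $\eta_{ww}=c^2\eta_{vv}$, the Hessian term equals $(c(r)+c(\xi))(c(\xi)\eta_{vv}+\eta_{wv})$, and convexity gives $|\eta_{wv}|\le c(\xi)\eta_{vv}$. This proves the first inequality. The second follows from the reflection $(x,v)\mapsto(1-x,-v)$.

By (4.16), (4.17), the approximate solution satisfies (2.3) with Dirac measures at $U^i(t)$, up to the term $\varepsilon\iint\eta_x\varphi_x$. The derivation of (4.6) used only test functions independent of $x$, so (4.6) holds here too. The approximate solutions are therefore global and, together with $U^0,U^1$, bounded on bounded time intervals uniformly in $\varepsilon$.

Using the energy as entropy bounds $\varepsilon\int_0^T\!\int_0^1|U_x|^2$ uniformly. Thus, for any entropy, $\eta_t+\psi_x$ is bounded in $W^{-1,\infty}$, and is the sum of a term tending to zero in $H^{-1}$ and a term bounded in $L^1$. By Murat's lemma (see [7]), it is relatively compact in $H^{-1}_{loc}$.

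We now use DiPerna's theorem ([8]; see also [7]). It states that if $P'>0$ and $wP''(w)>0$ for $w\ne0$, then a sequence bounded in $L^\infty$ that has this compactness property for all entropy pairs has a subsequence converging almost everywhere.

Along a further subsequence, $U^0$ and $U^1$ generate Young measures $\nu^0_t,\nu^1_t$. These have the required supports, because the approximations of $d$ converge almost everywhere. The term $\varepsilon\iint\eta_x\varphi_x$ is $O(\sqrt\varepsilon)$, so (2.3) holds in the limit. ◁

**Proof of Theorem 3:** Here $K$ depends only on $O,\Sigma,\kappa,q,a,L$. Unmarked integrals are over $O$, with all functions extended by zero on $\Sigma$. Let $v=u_t$.

By (2.6), $v_t\in L^2_{loc}(\Re_+;\mathcal V')$, so $v$ is an admissible test function. Likewise, $\theta$ is admissible in the heat equation. The coupling terms cancel, and

$$\dot{\mathcal E}=-\mathcal D+\int f\cdot v+\int_\Gamma d\cdot v,\qquad\mathcal D=\sigma\|\nabla v\|_2^2+\mu\|v\|_2^2+k\|\nabla\theta\|_2^2+a\|v\|_\Gamma^2.\tag{4.18}$$

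The assumption on $q$ allows us to choose $\beta$ with $n/q<\beta<1+n/2$. Choose $\ell_0\in(0,1/2]$ and $\epsilon>0$ such that

$$\beta q-\frac{(1-\ell)^{-n}-1}\ell\ge\epsilon\quad\text{for }0<\ell\le\ell_0,\qquad1+\frac n2-\beta\ge\epsilon.\tag{4.19}$$

Set $\ell=\ell_0\sigma/L$, $r=1-\ell$ and $Y=O\setminus rO$. Define

$$(\mathcal Mg)(x)=\frac{g(x)-r^{-1}g(rx)}\ell=\frac1{r\ell}\int_r^1\nabla g(\xi x)\,x\,d\xi-\frac{g(x)}r.$$

By (H2), $\mathcal M$ maps $\mathcal V$ into itself. Moreover, $O$ is Lipschitz, and $y\cdot\mathbf n(y)$ is bounded below by a positive constant on $\Gamma$. In the coordinates $x=\xi y$, $y\in\Gamma$, we have $dx=\xi^{n-1}(y\cdot\mathbf n)\,d\xi\,dS(y)$. The Cauchy-Schwarz inequality along rays gives

$$\|\mathcal Mg\|_2\le K\|g\|_{H^1},\qquad\|\mathcal Mg\|_\Gamma^2\le K\Big(\|g\|_\Gamma^2+\frac1\ell\int_Y|\nabla g|^2\Big),\tag{4.20}$$

$$\frac1\ell\int_Y|g|^2\le K\big(\|g\|_\Gamma^2+\ell\|\nabla g\|_2^2\big).\tag{4.21}$$

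Let $\bar u(t)$ be the mean of $u[t]$ over $\Gamma$ if $\Sigma=\emptyset$, and let $\bar u=0$ otherwise. In both cases $\|u-\bar u\|_{H^1}\le K\|\nabla u\|_2$ and $|\bar u_t|\le K\sqrt{\mathcal D}$. Define

$$Z=(\mathcal M+\beta)(u-\bar u),\qquad\Psi=\int v\cdot Z.$$

Since $W(F)\ge\frac\kappa2|F|^2$, we have $|\Psi|\le K\mathcal E$. By (2.6),

$$\dot\Psi=\int v\cdot Z_t-\int DW(\nabla u):\nabla Z-\sigma\int\nabla v:\nabla Z+\int(f-\mu v-B\nabla\theta)\cdot Z+\int_\Gamma(d-av)\cdot Z.\tag{4.22}$$

For the first term, expanding a square and changing variables gives

$$\int v\cdot\mathcal Mv=-\frac{r^{-n-2}-1}{2\ell}\|v\|_2^2+\frac{r^{-n-2}}{2\ell}\int_Y|v|^2+\frac\ell2\|\mathcal Mv\|_2^2\le-\Big(1+\frac n2\Big)\|v\|_2^2+K\mathcal D.$$

The inequality uses (4.20), (4.21), $\ell\le\sigma$, and $\|v\|_{H^1}^2\le K(\|\nabla v\|_2^2+\|v\|_\Gamma^2)$.

For the second term, note that $\ell\,\nabla\mathcal Mu(x)=\nabla u(x)-(\nabla u)(rx)$. Uniform convexity gives

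$$DW(F):(F-F')\ge W(F)-W(F')+\tfrac\kappa2|F-F'|^2,$$

and therefore

$$\int DW(\nabla u):\nabla\mathcal Mu\ge-\frac{r^{-n}-1}\ell\int W(\nabla u)+\frac1\ell\int_YW(\nabla u)+\frac{\kappa\ell}2\|\nabla\mathcal Mu\|_2^2.$$

The last term is the one that will absorb the Kelvin-Voigt contribution. Put

$$J^2=\epsilon\Big(\|v\|_2^2+\int W(\nabla u)\Big)+\frac1\ell\int_YW(\nabla u)+\frac{\kappa\ell}2\|\nabla\mathcal Mu\|_2^2.$$

By (4.19), the first two terms of (4.22) sum to at most $-J^2+K\mathcal D+KJ\sqrt{\mathcal D}$, where the last term accounts for $\bar u_t$. By (4.20) and $\sigma=L\ell/\ell_0$,

$$\|Z\|_2+\|Z\|_\Gamma+\sqrt\sigma\|\nabla Z\|_2\le KJ.$$

The remaining three terms are thus at most $KJ(\sqrt{\mathcal D}+\|f\|_2+\|d\|_\Gamma)$. Hence

$$\dot\Psi\le-\tfrac12J^2+K\big(\mathcal D+\|f\|_2^2+\|d\|_\Gamma^2\big).$$

Poincaré's inequality for $\theta$ gives $\mathcal E\le K(J^2+\mathcal D)$. For small $\delta>0$, depending only on the same quantities as $K$, the functional $V=\mathcal E+\delta\Psi$ lies between $\mathcal E/2$ and $3\mathcal E/2$. By (4.18) and Young's inequality,

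$$\dot V\le-2\omega V+K\big(\|f\|_2^2+\|d\|_\Gamma^2\big).$$

Integration proves (3.3).

Finally, let $DW$ be Lipschitz. Given $\tilde v\in L^2(0,T;\mathcal V)$, replace $u$ in the elastic stress by $u[0]+\int_0^t\tilde v$. The resulting problem for $(v,\theta)$ is linear, with a bounded coercive form on $\mathcal V\times H^1_0(\Omega)$, so it has a unique variational solution. Its energy estimate shows that $\tilde v\mapsto v$ has Lipschitz constant $O(T)$ on $L^2(0,T;\mathcal V)$, independently of the data. Contraction on consecutive intervals of fixed length gives existence and uniqueness. ◁

**Proof of Theorem 4:** Let $q=2n/(n+2)\in(1,2)$ and $q'=2n/(n-2)$. We use Talenti's extremal function for the Sobolev inequality [23],

$$\phi(x)=\big(1+|x|^{q'}\big)^{-n/2}\in C^2(\Re^n).$$

With $A=(nq'/2)^{q-1}$, direct differentiation gives

$$|\nabla\phi|^{q-2}\nabla\phi=-Ax\big(1+|x|^{q'}\big)^{1-n/2},\qquad\operatorname{div}\big(|\nabla\phi|^{q-2}\nabla\phi\big)=-nA\phi.\tag{4.23}$$

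Let $R=\|\nabla\phi\|_\infty$ and $W(F)=b(|F|)$, where $b(r)=r^q/q+\max(r-R,0)^2$. Both $b''(r)$ and $b'(r)/r$ are bounded below by a positive constant, and $rb'(r)\ge qb(r)$. Hence (H3) holds.

For $\varepsilon>0$, define

$$u(t,x)=\varepsilon\,\phi(x/\varepsilon)\Big(\cos\frac{\sqrt{nA}\,t}\varepsilon,\ \sin\frac{\sqrt{nA}\,t}\varepsilon\Big),\qquad\theta=0.$$

Then $|\nabla u|\le R$, and $u_{tt}=\operatorname{div}DW(\nabla u)$ by (4.23). Thus $(u,\theta)$ solves Model (II) with

$$f=-\sigma\Delta u_t,\qquad d=\big(DW(\nabla u)+\sigma\nabla u_t\big)\mathbf n+au_t.$$

The energy is constant in time and is at least $c_1\varepsilon^n$ for small $\varepsilon$, with $c_1>0$. On $\Gamma$, (4.23) and the decay of $\phi$ give $|DW(\nabla u)|+|u_t|=O(\varepsilon^{n-1})$.

Suppose that (3.3) held uniformly in $\sigma$. Letting $t\to\infty$ and then $\sigma\to0$, with $\varepsilon$ fixed, would give $\varepsilon^{n/2}\le c_2\varepsilon^{n-1}$ with $c_2$ independent of $\varepsilon$. For $n\ge3$ this fails as $\varepsilon\to0$. ◁

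## 5. Concluding Remarks

For a hardening string satisfying (H1), the passive damper controls the largest strain and velocity for all bounded data and disturbances, in the presence of shocks. For uniformly convex materials in star-shaped geometry, its energy estimate is independent of weak viscous, thermal and Kelvin-Voigt damping when $q>2n/(n+2)$. At the critical exponent with $n\ge3$, a vibration can concentrate far from the damper.

Several questions remain. We have not shown that the overshoot and the gain in (3.1) can be made linear. Theorem 2 uses an artificial viscosity, and we do not claim that its solutions are limits of Model (II) as $\sigma\to0$. A sup-norm estimate uniform in $\sigma$ would be the natural step toward that statement. Finally, our assumptions exclude gases near vacuum and the non-convex energies of finite-strain elasticity.
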